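# Universal Model-Agnostic Multi-Group Equivariant Networks with a Near-Optimal Number of Forward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a backbone over a product of groups $G_1,\dots,G_N$ takes $\prod_i|G_i|$ forward passes. Baltaji, Basu and Varshney (2024) replace the product by a sum, but their network is not universal. We ask how many passes are needed for a network that is exactly equivariant, continuous and universal. Let $\lambda$ be the size of the smallest permutation representation of $G$ containing every irreducible constituent of the output space. For every finite group and every input dimension, $\lambda+2$ passes through a backbone of unchanged shape suffice. For $p$-groups acting on high-dimensional inputs, every design that is linear in the backbone needs $\lambda$ passes. For arbitrary finite groups, we determine the worst-case optimum up to a factor $O(\log^2|G|)$. In particular, the multi-input problem has a universal solution with $\sum_i|G_i|+1$ passes, which is within one pass of optimal for products of cyclic $p$-groups. Invariant tasks need at most three passes. For some other outputs, the full product cost is unavoidable.

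## 1 Introduction

A model-agnostic design makes a network equivariant by calling it several times and combining the answers. Group averaging, or equitune (Yarotsky, 2022; Basu et al., 2023), preserves continuity and can approximate every continuous equivariant function. It calls the backbone once per group element, so its cost on a product group is exponential in the number of factors.

Baltaji et al. (2024) reduce this cost in two settings. In the first, independent groups act on separate inputs, and they prove universality of a fusion layer within the class of invariant-symmetric functions. In the second, a semidirect product acts on one input. Their Theorem 4 gives equivariance with $O(|G_1|+|G_2|)$ passes when the factors commute on the output. They observe in their Appendix G that this network is not universal. This leaves open whether the saving must be paid for in expressivity.

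We show that the answer depends on how the group acts on the *output*. We first construct a universal design whose cost is the size of a small $G$-set associated with the output space, plus at most two. It applies to all finite groups and needs no commutativity. We then prove a lower bound that matches it for $p$-groups, and a second upper bound that comes within $O(\log^2|G|)$ of the lower bound for every finite group.

For $N\geq2$ independent $90^\circ$ rotations, the results give the following numbers of passes. The last column holds for sufficiently large images.

| Output | Group averaging | Our universal design | Necessary |
|---|---|---|---|
| Invariant | $4^N$ | $3$ | $1$ |
| One plane vector per input | $4^N$ | $4N+1$ | $4N$ |
| Regular representation | $4^N$ | no saving | $4^N$ |

The designs and bounds are stated in §3 and applied in §4. All proofs are in Appendix B.

## 2 Background and Related Works

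Notation for group actions is collected in Appendix A.

**Model-agnostic group equivariant networks** Canonicalization (Kaba et al., 2023) and frame averaging (Puny et al., 2022) can use few passes, but Dym et al. (2024) show that they often turn continuous backbones into discontinuous networks. Their weighted frames restore continuity; see also Pozdnyakov & Ceriotti (2023). For permutations of $r$ points in dimension at least two, these frames need more than $r/2$ passes even for invariant outputs. With input-independent weights, exact symmetry on rich function classes needs all $|G|$ passes (Tahmasebi & Weber, 2026). Both bounds concern designs that query the orbit of the input. We avoid them by querying other points when the input lies near a set of measure zero.

**Equivariant maps from invariant maps** Equivariant functions can be expanded in polynomial generators (Yarotsky, 2022; Blum-Smith & Villar, 2023). The backbone then needs one output per generator, and the number of generators generally grows with the input dimension. Sannai et al. (2021; 2024) assemble equivariant maps from maps invariant under stabilizers of output coordinates. Our indexing of passes by a $G$-set follows this idea, but we assume no invariance of the backbone. Once the backbone's input is more than doubled, our upper bound essentially combines their decomposition with the generic embeddings of Dym & Gortler (2022). What is new is the bound for a backbone of the original shape, the reduction to Sylow subgroups, and the lower bound.

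**Additional related works** The duality argument in Theorem 2 adapts a method from the theory of superpositions (Marshall & O'Farrell, 1983; Sternfeld, 1985). For invariant outputs, a three-pass bound with merely continuous queries can also be extracted from Ostrand (1965). Choosing a pose by correlation with a template is the idea behind max filtering (Cahill et al., 2022). Our topological tools are the fixed-point theorem of Jackowski (1988) and complexes constructed by Knudsen & Weinberger (2024), following Assadi (1982). Syed et al. (2026) use the Borsuk–Ulam theorem to bound a different resource, the latent dimension of set networks.

## 3 Method

### 3.1 Problem Formulation and Main Result

Let a finite group $G\neq1$ act orthogonally on $\mathcal X=\mathbb R^d$ and on a finite-dimensional space $\mathcal Y\ne0$. We take the action on $\mathcal X$ to be faithful. Otherwise one divides by its kernel and restricts to the outputs fixed by that kernel.

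**Definition 1.** A *design with $k$ passes*, for backbones $M:\mathbb R^n\to\mathbb R^m$, is an operator
$$\mathcal E[M](x)=\sum_{j=1}^k A_j(x)\,M(q_j(x))$$
such that $\mathcal E[M]$ is continuous and equivariant whenever $M$ is continuous. The queries $q_j(x)\in\mathbb R^n$ and linear maps $A_j(x):\mathbb R^m\to\mathcal Y$ may depend arbitrarily on $x$. The design is *universal* if, on each compact set, every continuous equivariant $f:\mathcal X\to\mathcal Y$ is a uniform limit of functions $\mathcal E[M]$ with $M$ continuous.

This covers equitune, continuity-preserving weighted frames, generator expansions, and the designs of Baltaji et al. when built from averages. It also covers several backbones, since an extra input coordinate can select one of them. Some restriction on the readout is necessary. With an arbitrary nonlinear readout, a single number could index a path through a dense set of equivariant functions.

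For a finite $G$-set $\Omega$, put $\mathcal Y_\Omega=\sum_{\omega\in\Omega}\mathcal Y^{G_\omega}$. Define
$$\lambda=\lambda(G,\mathcal Y)=\min\{|\Omega|:\mathcal Y_\Omega=\mathcal Y\},\qquad \Lambda=\max_P\lambda(P,\mathcal Y),$$
where $P$ ranges over subgroups of prime-power order. By Frobenius reciprocity, $\mathcal Y_\Omega=\mathcal Y$ means that every irreducible constituent of $\mathcal Y$ occurs in $\mathbb R^\Omega$. We have $\Lambda\le\lambda\le|G|$, and $\Lambda=\lambda$ for $p$-groups.

Let $k_n$ be the least number of passes of a universal design with backbones $\mathbb R^n\to\mathcal Y$. The case $n=d$ is that of an unmodified backbone $\mathcal X\to\mathcal Y$. Write $c(\mathcal X)=\min_{g\ne1}\operatorname{rank}_{\mathcal X}(g-I)$ and $\ell=\lfloor\log_2|G|\rfloor$.

**Theorem 1.** *For every finite group $G$ and output space $\mathcal Y$, the following hold.*

*(a) For every $\mathcal X$, we have $k_d\le\lambda+2$. Moreover, $k_n\le\lambda+1$ for $n>d$, and $k_n\le\lambda$ for $n>2d$.*

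*(b) There is $c_0=c_0(G,\mathcal Y)$ such that $k_n\ge\Lambda$ for all $n$ whenever $c(\mathcal X)\ge c_0$.*

*(c) For every $\mathcal X$, we have $k_d\le(\ell+1)(\ell+3)\Lambda+2$.*

*In particular, if $G$ is a $p$-group and $c(\mathcal X)\ge c_0$, then $\lambda\le k_d\le\lambda+2$, and $k_n=\lambda$ for $n>2d$.*

### 3.2 A Universal Layer Indexed by a $G$-Set

**Weights** A *weight system* is a finite $G$-set $\Omega$ with continuous maps $A_\omega:\mathcal X\to\operatorname{End}(\mathcal Y)$ such that, for all $x,g,\omega$,

- **(W1)** $A_{g\omega}(gx)=gA_\omega(x)$;
- **(W2)** $\mathcal Y^{G_x}\subseteq\sum_\omega\operatorname{im}A_\omega(x)$;
- **(W3)** $\sum_\omega A_\omega(x)=0$.

Its *size* is the largest number of nonzero $A_\omega(x)$ at a single $x$. Given (W1) and (W2), we can enforce (W3) by adding a fixed point $*$ with $A_*=-\sum_\omega A_\omega$.

Suppose $\mathcal Y_\Omega=\mathcal Y$, and write $\Omega=\bigsqcup_iG/H_i$. For nonzero scalars $b_i$, the constant matrices
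$$A_{gH_i}=b_i\,g\,\Pi_{H_i} \tag{1}$$
satisfy (W1) and (W2), because $\operatorname{im}A_\omega=\mathcal Y^{G_\omega}$. This gives a weight system of size at most $|\Omega|+1$. The matrices in (1) sum to $\big(\sum_ib_i[G:H_i]\big)\Pi_G$. If $\Omega$ has at least two orbits, we can choose the $b_i$ to make this zero, and the size is then at most $|\Omega|$.

**Queries** Call a $G$-orbit in $\mathcal X\times\Omega$ a *slot*. Choose an invariant map $\beta:\mathcal X\times\Omega\to\mathbb R^s$, polynomial in $x$, that separates slots. Generators of the invariant ring of $\mathcal X\oplus\mathbb R^\Omega$ give one. Set
$$\psi=\Big(\big(\textstyle\sum_{i=1}^s t^i\beta_i\big)^j\Big)_{1\le t\le2n^2s,\ 0\le j<2n},\qquad q=\Theta\psi:\mathcal X\times\Omega\to\mathbb R^n,$$
where $t,j$ are integers and $\Theta$ is a fixed matrix. Our layer is
$$\mathcal S[M](x)=\sum_{\omega\in\Omega}A_\omega(x)\,M(q(x,\omega)). \tag{2}$$
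It preserves continuity, and substituting $g\omega$ for $\omega$ shows that it is equivariant.

**Universality** When $n\le2d$, different slots may receive the same query, and the backbone cannot answer them independently. Condition (W3) acts as a parity check that lets each input tolerate one such slot. This is enough because the collisions form a forest of bounded diameter.

For an invariant set $S\subseteq\mathcal X$, let $\Gamma(S)$ be the bipartite multigraph with left vertices $S/G$ and right vertices $\mathbb R^n$. Each slot $[x,\omega]$ with $x\in S$ is an edge from $[x]$ to $q(x,\omega)$.

**Lemma 1.** *Let $B\subseteq\mathcal X$ be an invariant finite union of linear subspaces of dimension less than $n$. For almost every $\Theta$, the graph $\Gamma(B)$ has no cycle, no repeated edge, and no path through $n+1$ left vertices. If $n>2d$, then $q$ separates all slots for almost every $\Theta$.*

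**Theorem 2.** *Let $B$ and $\Theta$ be as in Lemma 1, and let $K\subseteq B$ be compact and invariant. For any weight system, every continuous equivariant $f:K\to\mathcal Y$ is a uniform limit of functions $\mathcal S[M]|_K$. If the weights are constant, then $f=\mathcal S[M]|_K$ for some continuous $M$.*

If $n>d$, we may take $B=\mathcal X$. One spare input coordinate therefore makes (2) universal.

### 3.3 Keeping the Shape of the Backbone

Now let $n=d$. Fix $a\in\mathcal X$ with trivial stabilizer. Let $\gamma(x)$ be the gap between the two largest entries of the list $(\langle x,ga\rangle)_{g\in G}$. When $\gamma(x)>0$, let $g_x$ be the maximizer. The function $\gamma$ is continuous and invariant, $g_x$ is locally constant, and $g_{hx}=hg_x$.

The open set $D=\{x:\gamma(x)>0,\ g_x=1\}$ has pairwise disjoint translates. Let $\iota$ be a homeomorphism from $\mathbb R^d$ onto an open ball in a translate other than $D$. For a threshold $\tau>0$, put $\phi=\min(1,\gamma/\tau)$ and define
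$$\mathcal E[M](x)=\phi(x)\,g_xM(g_x^{-1}x)+(1-\phi(x))\,\mathcal S[M\circ\iota](x). \tag{3}$$
The first term is read as zero when $\gamma(x)=0$. This happens only on the union of hyperplanes $B=\bigcup_{g\ne h}(ga-ha)^\perp$, to which Theorem 2 applies.

**Theorem 3.** *Given a weight system of size $k$, formula (3) is a universal design with $k+1$ passes, for almost every $\Theta$ and every $\tau>0$.*

On compact sets, the queries and matrices in (2) and (3) are bounded. Both designs therefore remain universal when $M$ is restricted to any class of universal approximators.

**Computational complexity** As in Baltaji et al., cost means the number of backbone calls. Where $\gamma\ge\tau$, design (3) is ordinary canonicalization: it makes one call and leaves an equivariant backbone unchanged. If the data have a density, the probability of needing further calls tends to zero with $\tau$.

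### 3.4 A Lower Bound for All Designs

The spaces $\mathcal Y_\Omega$ constrain every design.

**Theorem 4.** *Let $P\le G$ be a $p$-group, and fix $k$ and $m$. Suppose $c(\mathcal X)$ is sufficiently large in terms of $P,\mathcal Y,k,m$. For every $n$ and every design with $k$ passes for backbones $\mathbb R^n\to\mathbb R^m$, there are an input $x$ with trivial stabilizer and a $P$-set $\Omega$ with $|\Omega|\le k$ such that*
$$\mathcal E[M](x)\in\sum_{\omega\in\Omega}\mathcal Y^{P_\omega}\quad\text{for all continuous }M.$$

### 3.5 Beyond $p$-Groups

For other groups, $\Lambda$ can be much smaller than $\lambda$. For instance, a cyclic group of order $pp'$, with $p<p'$ prime, has $\lambda=pp'$ and $\Lambda=p'$ on its regular representation. Input-dependent weights nearly close this gap.

**Theorem 5.** *For all $G,\mathcal X,\mathcal Y$, there is a weight system of size at most $(\ell+1)(\ell+3)\Lambda+1$.*

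### 3.6 Universal Networks for Large Product Groups

Let $G=G_1\rtimes(G_2\rtimes(\cdots\rtimes G_N))$ with $N\ge2$ nontrivial factors. The product $H_i$ of all factors except $G_i$ is a subgroup of index $|G_i|$, since it is the preimage of $G_{i+1}\cdots G_N$ under the projection $G\to G_i\cdots G_N$. Let $\mathcal Y_{\rm add}$ be the subrepresentation generated by the spaces $\mathcal Y^{H_i}$.

In the multi-input problem, $G$ is a direct product and $G_i$ acts only on the $i$th input and output, so $\mathcal Y_{\rm add}=\mathcal Y$. The single-input network of Baltaji et al. is a sum whose $i$th term is symmetrized over $H_i$, so all its outputs lie in $\mathcal Y_{\rm add}$.

**Corollary 1.** *Put $\sigma=\sum_i|G_i|$. In (b) and (c), assume $c(\mathcal X)\ge c_0$.*

*(a) A design with $\sigma+1$ passes through a backbone $\mathcal X\to\mathcal Y$ approximates every continuous equivariant map into $\mathcal Y_{\rm add}$. With one spare input coordinate, $\sigma$ passes represent every such map exactly on compact sets.*

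*(b) If $G$ is a direct product of cyclic $p$-groups $G_i$, for one prime $p$, and acts faithfully on $\mathcal Y$, every universal design needs $\sigma$ passes.*

*(c) For the same groups and $\mathcal Y=\mathbb R^G$, every universal design needs $\prod_i|G_i|$ passes.*

*(d) If the orders $|G_i|$ are pairwise coprime, $O(\max_i|G_i|\cdot\log^2|G|)$ passes give universality for every $\mathcal Y$.*

Part (a) keeps the additive cost of Baltaji et al.'s Theorem 4, removes its commutativity assumption, and gives universality on a space containing all outputs of their network. Part (c) shows that additive cost cannot give universality for all output spaces, even when the factors commute.

## 4 Applications

### 4.1 Multiple Images

Suppose $N\geq 2$ images are independently rotated by multiples of $90^\circ$. Classification has $\lambda=1$, so three passes suffice. Predicting a vector for each image takes $4N+1$ passes.

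The queries do not hide a sum over the product group. In any multi-input problem, take $\Omega=\bigsqcup_iG_i$ and
$$\beta(x,(i,g))=\big(i,\ g^{-1}x_i,\ \beta^{(1)}(x_1),\dots,\beta^{(N)}(x_N)\big),$$
where $\beta^{(j)}$ is an invariant polynomial map separating $G_j$-orbits. The pose $g_x$ is found factor by factor, and $\gamma$ is the smallest of the $N$ individual gaps.

### 4.2 Word Swaps

The language tasks of Baltaji et al. use $N$ involutions that move disjoint parts of a vocabulary. Each output basis vector is moved by at most one factor, so $\mathcal Y_{\rm add}=\mathcal Y$. Universality takes $2N+1$ passes, compared with $2^N$ for equitune.

### 4.3 Sets and Graphs

For permutations of $r$ points or nodes, invariant outputs take three passes. One output per point takes at most $r+2$, using $\Omega=\{1,\dots,r\}$. With sufficiently many input features, at least $r-1$ are necessary. This follows from Theorem 1(b) and the computation of $\lambda$ in the proof of Corollary 1(b), applied to $\lfloor r/2\rfloor$ disjoint transpositions.

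## 5 Conclusion

For high-dimensional inputs, the cost of continuous universal equivariance is governed by the output representation. We determine it within two passes for $p$-groups and within a factor $O(\log^2|G|)$ in general. Closing these gaps remains open.

The results are theoretical and give no approximation rates. Near the ties of $\gamma$, the backbone receives synthetic inputs and would need finetuning. Unlike a weighted frame, our design can alter an already equivariant backbone there. The threshold $c_0$ is not explicit and depends on the backbone's output width.

## A Additional Definitions

A map $f$ is *equivariant* if $f(gx)=gf(x)$. We write $G_x$ for the stabilizer of $x$, $\mathcal Y^H$ for the vectors fixed by $H$, and $\Pi_H=|H|^{-1}\sum_{h\in H}h$ for the projection onto them. An equivariant map satisfies $f(x)\in\mathcal Y^{G_x}$. The Banach space of continuous equivariant maps on a compact invariant set $K$ is $C_G(K,\mathcal Y)$.

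A *$p$-group* has order a power of the prime $p$, and we include the trivial group. For a finite group $W$, $EW$ denotes a contractible free $W$-CW complex with finite skeleta $EW^{(r)}$. A nonempty space is *$r$-connected* if every map into it from a sphere of dimension at most $r$ extends over the ball.

## B Proofs

### Proof of Lemma 1

Take at most $2n$ distinct slots. For each pair of them, $\sum_it^i\beta_i$ takes equal values for at most $s$ choices of $t$. Since $\binom{2n}2s<2n^2s$, some allowed $t$ separates them all. By the Vandermonde determinant, their images under $\psi$ are linearly independent.

Let $1\le e\le n$, and fix linear subspaces $B_1,\dots,B_r$ of $\mathcal X$ with $\sum_i\dim B_i<en$. Consider points $x_i\in B_i$ and $2e$ distinct slots $z_1,z_1',\dots,z_e,z_e'$, each of the form $[x_i,\omega]$, such that
$$q(z_j)=q(z_j')\qquad(1\le j\le e). \tag{4}$$
We claim that no such configuration exists for almost every $\Theta$.

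Fix the index $i$ and the label $\omega$ of each slot; there are finitely many choices. The tuples $(x_1,\dots,x_r)$ giving distinct slots form an open subset of $\prod_iB_i$. For each such tuple, (4) imposes $en$ independent linear conditions on $\Theta$, depending smoothly on the tuple. The solutions $(x_1,\dots,x_r,\Theta)$ thus form a smooth manifold of dimension smaller than that of the space of matrices $\Theta$. Its projection to that space has measure zero, proving the claim.

Apply the claim to the finitely many subspaces making up $B$. A cycle through $r\le n$ left vertices gives (4) with $e=r$, and $r(n-1)<rn$. The case $r=1$ is a repeated edge. A path through $n+1$ left vertices gives (4) with $e=n$, and $(n+1)(n-1)<n^2$. Every longer cycle contains such a path.

For the last assertion, take $e=1$, $r=2$ and $B_1=B_2=\mathcal X$. ∎

### Proof of Theorem 2

*Step 1: peeling the graph.* Let $S\subseteq K$ be invariant and $\sigma$-compact. Call a slot over $S$ *shared* if another slot over $S$ has the same query, and *private* otherwise. Let $S'$ be the set of $x\in S$ having at least two shared slots.

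Equality of queries is a closed condition, and distinctness of slots is an open one. In Euclidean spaces, $\sigma$-compactness survives finite products, finite intersections, intersections with open or closed sets, and projections. Hence the set of pairs $(x,\omega)$ in shared slots is $\sigma$-compact, and so is the invariant set $S'$.

Put $K_0=K$ and $K_{i+1}=K_i'$. Consider a path in $\Gamma(K_{i+1})$ whose ends are left vertices, allowing a single vertex. An end has two edges that are shared over $K_i$, and at least one is not on the path. Follow that edge, and then another edge with the same query. As $\Gamma(B)$ is a forest, this gives a path in $\Gamma(K_i)$ with one more left vertex. A point of $K_n$ would thus give a path through $n+1$ left vertices. By Lemma 1, $K_n=\varnothing$.

*Step 2: duality.* Let $Q=q(K\times\Omega)$, and let $T:C(Q,\mathcal Y)\to C_G(K,\mathcal Y)$ be the bounded operator given by (2). Take a continuous linear functional $\xi$ on $C_G(K,\mathcal Y)$. Extend it to $C(K,\mathcal Y)$ by composing with group averaging. The Riesz theorem and polar decomposition give
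$$\xi(f)=\int_K\langle f(x),v(x)\rangle\,d\rho(x),$$
where $\rho$ is a finite invariant positive measure and $v$ is Borel with $|v|=1$ almost everywhere. After setting $v=0$ on an invariant null set, we may assume that $v$ is equivariant everywhere.

Put $w(x,\omega)=A_\omega(x)^\top v(x)$. By (W1), $w$ is constant on slots. By (W3), $\sum_\omega w(x,\omega)=0$. Since $v(x)\in\mathcal Y^{G_x}$, (W2) gives $\sum_\omega|w(x,\omega)|>0$ almost everywhere.

Let $\tilde\rho$ be the product of $\rho$ with counting measure on $\Omega$. For a Borel set $S\subseteq K$, define
$$\mu(S)=\int_{S\times\Omega}|w|\,d\tilde\rho,\qquad \eta_S=q_*\big(w\,\tilde\rho|_{S\times\Omega}\big).$$
Then $T^*\xi=\eta_K$, and the total variation satisfies $\|\eta_S\|\le\mu(S)$.

*Step 3: private slots cannot cancel.* For $S$ as in Step 1, we claim that
$$\mu(S\setminus S')\le2\|\eta_S\|. \tag{5}$$
Let $R\subseteq S\times\Omega$ be the union of the private slots, a Borel set. Take a compact invariant $C\subseteq R$ on which $w$ is continuous and nonzero. The fibres of $q|_C$ are single slots, so $w/|w|=h\circ q$ on $C$ for a continuous $h$ on $q(C)$. Extend $h$ by zero. No point of $(S\times\Omega)\setminus C$ maps into $q(C)$, and hence
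$$\|\eta_S\|\ge\int\langle h,d\eta_S\rangle=\int_C|w|\,d\tilde\rho.$$
By Lusin's theorem and inner regularity, such sets exhaust $R\cap\{w\ne0\}$ up to arbitrarily small measure. Invariance is obtained by replacing $C$ with $GC$. Thus $\|\eta_S\|\ge\int_R|w|\,d\tilde\rho$.

If $x\in S\setminus S'$, the shared pairs $(x,\omega)$ belong to at most one slot, on which $w$ is constant. Therefore
$$\sum_{\rm shared}|w(x,\omega)|=\Big|\sum_{\rm shared}w(x,\omega)\Big|=\Big|\sum_{\rm private}w(x,\omega)\Big|\le\sum_{\rm private}|w(x,\omega)|.$$
Integrating over $S\setminus S'$ proves (5).

*Step 4: conclusion.* Put $\alpha_i=\mu(K\setminus K_i)$. Since $\|\eta_{K_i}\|\le\|\eta_K\|+\alpha_i$, inequality (5) gives $\alpha_{i+1}\le3\alpha_i+2\|\eta_K\|$. As $\alpha_0=0$ and $K_n=\varnothing$,
$$\mu(K)\le(3^n-1)\|T^*\xi\|.$$
If $T^*\xi=0$, then $\mu(K)=0$, so $\rho=0$ and $\xi=0$. By the Hahn–Banach theorem, $T$ has dense range.

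If the weights are constant, (W2) at a point of $\mathcal X$ with trivial stabilizer shows that their images span $\mathcal Y$. Then $\kappa=\min_{|y|=1}\sum_\omega|A_\omega^\top y|$ is positive, and $\kappa\|\xi\|\le\kappa\rho(K)\le\mu(K)$. So $T^*$ is bounded below, which implies that $T$ is onto (Rudin, 1991, Theorem 4.13). In both cases, Tietze's theorem extends the backbone from $Q$ to $\mathbb R^n$. ∎

### Proof of Theorem 3

Both terms of (3) are equivariant, and the second is continuous. The first is continuous where $\gamma>0$. It tends to zero at points with $\gamma=0$, because $M$ is bounded on bounded sets. At most $k+1$ matrices are nonzero at each input, so (3) is a design with $k+1$ passes.

Let $f$ be continuous and equivariant, let $K$ be a closed ball about the origin, and let $\epsilon>0$. Theorem 2 gives a continuous $M_1$ with $|\mathcal S[M_1]-f|<\epsilon$ on $K\cap B$. The residual
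$$u=f-(1-\phi)\mathcal S[M_1]$$
is continuous and equivariant, and $|u|<\epsilon$ on $K\cap\{\phi=0\}$. By compactness, there is $\delta>0$ such that $|u|<\epsilon$ on $K\cap\{\phi\le\delta\}$.

The compact sets $\overline D\cap K$ and $\iota(q(K\times\Omega))$ are disjoint. Define $M=u/\max(\phi,\delta)$ on the first and $M=M_1\circ\iota^{-1}$ on the second, and extend $M$ continuously. On $K$ we obtain
$$f-\mathcal E[M]=\Big(1-\frac{\phi}{\max(\phi,\delta)}\Big)u.$$
This vanishes where $\phi\ge\delta$ and has norm less than $\epsilon$ elsewhere. ∎

### Proof of Theorem 4

We use a known form of the Borsuk–Ulam theorem (cf. Bartsch, 1992), and derive it for completeness.

**Lemma 2.** *Let $P$ be a finite $p$-group and $V$ a finite-dimensional real representation with $V^P=0$. There is $r$ such that every continuous equivariant map from an $r$-connected $P$-space to $V$ has a zero.*

*Proof.* The case $V=0$ is trivial. Otherwise add copies of $V$ so that its unit sphere $\mathbb S$ is simply connected. Jackowski (1988) proves that a compact $P$-space receiving an equivariant map from $EP$ has a fixed point. Hence there is no equivariant map $EP\to\mathbb S$.

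Suppose the lemma fails. The free complex $EP^{(r)}$ maps equivariantly to every $r$-connected $P$-space, so each skeleton maps equivariantly to $\mathbb S$. Let $\mathcal H_r\neq\varnothing$ be the set of equivariant homotopy classes of maps $EP^{(r)}\to\mathbb S$ that extend over $EP^{(r+1)}$. The set $\mathcal H_0$ has one element.

Classes in one fibre of the restriction $\mathcal H_r\to\mathcal H_{r-1}$ have representatives that agree on $EP^{(r-1)}$. Their difference cochains from a fixed representative are cocycles, and cohomologous cocycles give the same class (tom Dieck, 1987, §II.3). So the fibre has at most $|H^r(P;\pi_r(\mathbb S))|$ elements. This is finite for $r\ge1$, since $P$ is finite and $\pi_r(\mathbb S)$ is finitely generated.

All $\mathcal H_r$ are therefore finite, and König's lemma gives a compatible sequence of classes. The homotopy extension property turns it into an equivariant map $EP\to\mathbb S$, a contradiction. ∎

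*Step 1: a normal form.* Merge equal queries and discard zero matrices to write
$$\mathcal E[M](x)=\sum_{u\in S(x)}C_u(x)M(u),\qquad |S(x)|\le k,\quad C_u(x)\ne0.$$
This form is unique, since a continuous $M$ can take arbitrary values on a finite set. Equivariance therefore gives $S(gx)=S(x)$ and $C_u(gx)=gC_u(x)$.

Let $\mathcal X_0$ be the set of points with trivial stabilizer. It is the complement of finitely many subspaces of codimension at least $c(\mathcal X)$, so it is $(c(\mathcal X)-2)$-connected by general position. Put
$$O_j=\{x\in\mathcal X_0:|S(x)|\ge j\},\qquad F_j=O_j\setminus O_{j+1}.$$

*Step 2: continuity on each $F_j$.* Let $x_t\to x$ in $\mathcal X_0$, and choose disjoint closed balls centred at the points of $S(x)$. Apply the design to a constant vector times a bump function supported in one ball. Continuity of the output shows that $S(x_t)$ meets that ball for all large $t$. Hence $O_j$ is open, and $F_j$ is closed in $O_j$.

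If $x$ and all $x_t$ lie in $F_j$, then eventually $S(x_t)$ consists of exactly one point $u_t$ in the ball around each $u\in S(x)$. Testing with functions that are constant on one ball and zero on the others gives $C_{u_t}(x_t)\to C_u(x)$.

*Step 3: an input with symmetric weights.* Let $V$ be the dual of the space of polynomials of degree at most $2k$ on $\operatorname{Hom}(\mathbb R^m,\mathcal Y)$, with a $P$-invariant inner product. Define $\Psi:\mathcal X_0\to V$ by
$$\Psi(x)(h)=\sum_{u\in S(x)}h(C_u(x)).$$
This map is equivariant, and it is continuous on each $F_j$. Let $V_0=(V^P)^\perp$.

Suppose $\Psi(x)\notin V^P$ for all $x$. By Tietze's theorem and averaging over $P$, the $V_0$-component of $\Psi|_{F_j}$ extends to a continuous equivariant map $\Psi_j:O_j\to V_0$. The map
$$x\longmapsto\operatorname{dist}(x,\mathcal X\setminus O_j)\,\frac{\Psi_j(x)}{1+|\Psi_j(x)|}$$
extends continuously by zero to $\mathcal X_0$ and is nonzero on $F_j$. Taken together for $0\le j\le k$, these maps form a nowhere-zero equivariant map $\mathcal X_0\to V_0^{k+1}$. The target depends only on $P,\mathcal Y,k,m$, so Lemma 2 rules this out when $c(\mathcal X)$ is large.

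Thus $\Psi(x)\in V^P$ for some $x\in\mathcal X_0$. Polynomials of degree at most $2k$ interpolate on any $2k$ points, so $\Psi(x)$ determines the set of matrices $\Omega=\{C_u(x):u\in S(x)\}$. This set is therefore $P$-invariant. If $g$ fixes $C\in\Omega$, then $gC=C$, so $\operatorname{im}C\subseteq\mathcal Y^{P_C}$. Every output at $x$ lies in the sum of these images. ∎

### Proof of Theorem 5

We use the following result of Knudsen & Weinberger (2024, Theorem 3.8 and Corollary 3.10). *Every finite group $W$ has a contractible $W$-CW complex $Z_W$ of dimension at most $\log_2|W|+2$ whose stabilizers have prime-power order.* When $W$ itself has prime-power order, a point serves.

*Step 1: approximate stabilizers.* For $H\le G$, define the open set
$$U_H=\{x:|hx-x|<|gx-x|\text{ for all }h\in H,\ g\notin H\}.$$
We have $gU_H=U_{gHg^{-1}}$ and $x\in U_{G_x}$. Also, $x\in U_H$ implies $G_x\le H$. For fixed $x$, the subgroups $H$ with $x\in U_H$ are sublevel sets of $g\mapsto|gx-x|$. They form a chain, so there are at most $\ell+1$ of them.

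*Step 2: a sparse partition of unity.* Fix $H$, and put $W=N_G(H)/H$. Since $G_x\le H$ on $U_H$, the group $W$ acts freely on the metrizable space $U_H/H$. The classifying map of this action and the contractibility of $Z_W$ give equivariant maps
$$U_H/H\to EW\to Z_W.$$

Let $J$ be the disjoint union of the sets $W/Q$ over subgroups $Q$ of prime-power order. Map $Z_W$ equivariantly to the simplex with vertex set $J$, by induction on skeleta. On a cell with stabilizer $Q$, cone the boundary values linearly to a vertex fixed by $Q$. Points of the $i$-skeleton then have at most $i+1$ nonzero coordinates.

Pull these coordinates back to $U_H$, multiply by $\min(1,\operatorname{dist}(x,\mathcal X\setminus U_H))$, and extend by zero. The distance to the empty set is read as infinite. We obtain continuous functions $\theta_t\ge0$ on $\mathcal X$, for $t\in J$, with
$$\theta_{\nu t}(\nu x)=\theta_t(x)\qquad(\nu\in N_G(H)).$$
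They vanish outside $U_H$. At each point of $U_H$, between one and $\ell+3$ of them are positive.

*Step 3: local weights.* Let $L\le N_G(H)$ be the stabilizer of $t\in J$. Then $L/H$ is a $p$-group for some $p$, so $L=PH$ for a Sylow $p$-subgroup $P$ of $L$. Choose a $P$-set $\Omega'$ with $|\Omega'|\le\Lambda$ and $\sum_{\omega\in\Omega'}\mathcal Y^{P_\omega}=\mathcal Y$.

The group $L$ acts on $\Omega_t=\Omega'/(P\cap H)$ through $L/H\cong P/(P\cap H)$, with stabilizers $P_\omega H$. The projection $\Pi_H$ commutes with $L$, so it maps $\mathcal Y^{P_\omega}$ into $\mathcal Y^{P_\omega H}$. The latter spaces therefore span $\mathcal Y^H$. Formula (1), applied to the $L$-set $\Omega_t$, gives matrices $A_\omega$ with $A_{l\omega}=lA_\omega$ whose images span $\mathcal Y^H$.

*Step 4: assembly.* Choose one $H$ from each conjugacy class of subgroups and, for each, one $t$ from each orbit of $J$. Let $\Omega$ be the disjoint union of the induced sets $G\times_L\Omega_t$, and put
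$$A_{[g,\omega]}(x)=\theta_t(g^{-1}x)\,gA_\omega.$$
This is well defined because $\theta_t$ is $L$-invariant, and it satisfies (W1).

Given $x$, write $G_x=gHg^{-1}$ with $H$ a chosen representative. Then $g^{-1}x\in U_H$. After multiplying $g$ on the right by an element of $N_G(H)$, we have $\theta_t(g^{-1}x)>0$ for a chosen $t$. The corresponding matrices have images spanning $g\mathcal Y^H=\mathcal Y^{G_x}$. This proves (W2).

For fixed $H$, the pairs $(t,gL)$ correspond bijectively to the points of $G\times_{N_G(H)}J$. This set has one copy of $J$ for each conjugate $gHg^{-1}$, and that copy is active at $x$ only if $x\in U_{gHg^{-1}}$. Over all $H$, at most $\ell+1$ copies are active. Each has at most $\ell+3$ active points, and each point carries at most $\Lambda$ matrices. One further matrix enforces (W3). ∎

### Proof of Theorem 1

(a) Section 3.2 gives a weight system of size at most $\lambda+1$. Apply Theorem 3 when $n=d$, and Theorem 2 with $B=\mathcal X$ when $n>d$.

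For $n>2d$, use the $\lambda$ matrices in (1) without imposing (W3). The matrix $\Sigma=\sum_\omega A_\omega A_\omega^\top$ is invertible and commutes with $G$. For equivariant $f$, the function $A_\omega^\top\Sigma^{-1}f(x)$ is therefore constant on slots. By Lemma 1, a generic $q$ separates slots. Over any compact invariant set, this function thus equals $M(q(x,\omega))$ for a continuous $M$, and $\mathcal S[M]=f$ there.

(b) Choose $P$ with $\lambda(P,\mathcal Y)=\Lambda$, and apply Theorem 4 with $k=\Lambda-1$ and $m=\dim\mathcal Y$. At some $x$ with trivial stabilizer, all outputs are orthogonal to one unit vector $y$. Take a continuous bump function $\chi$ with $\chi(x)=1$ whose translates have disjoint supports. Then $f(z)=\sum_g\chi(g^{-1}z)\,gy$ is continuous and equivariant, and $f(x)=y$. Every backbone has error at least $1$ at $x$, so the design is not universal.

(c) Combine Theorems 3 and 5. ∎

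### Proof of Corollary 1

(a) The set $\Omega=\bigsqcup_iG/H_i$ has $\sigma$ points and at least two orbits, and $\mathcal Y_\Omega=\mathcal Y_{\rm add}$. It gives a constant weight system of size at most $\sigma$ for $\mathcal Y_{\rm add}$. Project the backbone's output to this space and apply Theorems 3 and 2.

(b) If $\mathcal Y_\Omega=\mathcal Y$, any element acting trivially on $\Omega$ acts trivially on $\mathcal Y$. So $\Omega$ is faithful. The smallest faithful permutation representation of a direct product of nontrivial cyclic groups of prime-power order has degree equal to the sum of their orders (Johnson, 1971). Hence $\Lambda=\lambda\ge\sigma$, and Theorem 1(b) applies.

(c) If $\mathcal Y_\Omega=\mathbb R^G$, all $|G|$ complex characters of the abelian group $G$ occur in $\mathbb C^\Omega$. Hence $\Lambda=\lambda=|G|$, and Theorem 1(b) applies again.

(d) The order of each $p$-subgroup divides one of the $|G_i|$. Thus $\Lambda\le\max_i|G_i|$, and Theorem 1(c) gives the bound. ∎
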